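\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,enumerate,geometry}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pv}[1]{\langle #1\rangle}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{A Short Proof of Sharp Self-Normalized Inequalities for $\tilde\phi$- and $\tau$-Mixing Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A confidence bound for the mean of a time series has to account for the long-run variance, which is unknown. \citet{yuan} proved three finite-sample inequalities for $\tilde\phi$- and $\tau$-mixing processes in which a block sample variance takes its place, with no loss in the leading constant. We give a shorter, self-contained proof of all three, with the same radii and including their sharpness. The original argument analyses the conditional variance of an approximating martingale and, for one inequality, invokes a coupling theorem. Neither step is needed. A triangle inequality for the predictable quadratic variation removes the martingale before any variance is estimated, and a telescoping sum replaces the coupling. For unbounded functions, the shorter proof also gives more: four moments suffice, and one of the two summability assumptions disappears.
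\end{abstract}

\section{Introduction}
A deviation inequality becomes a confidence bound only when its radius can be computed. Empirical Bernstein (EB) inequalities achieve this by estimating the variance from the sample. Under serial dependence, the quantity to estimate is the long-run variance, and the natural estimator is the sample variance of block sums.

The main result of \citet{yuan} is that this substitution is valid in finite samples and costs nothing to first order, even for processes that are not strongly mixing. It is stated in three settings, as Theorems 4, 5 and 6 of that paper, and extends a martingale inequality, Theorem 1 there. We reprove these four theorems in full and keep their numbers.\footnote{The preprint has been revised. We refer to the version whose constants are recalled in \eqref{eq old Gamma} and \eqref{eq old eta}. Its counterexamples and its forecasting application are not treated here.} Sections \ref{sec 1.1} and \ref{sec 1.2} describe the background, and Section \ref{sec 1.3} explains what is new.

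\subsection{Self-Normalized Inequalities for Martingales}
\label{sec 1.1}
\citet{freedman} bounded a martingale with bounded increments in terms of its predictable quadratic variation. \citet{bercu} and \citet{delyon} removed the boundedness by also using the realized quadratic variation, and \citet{howard} placed such results in a common framework. Passing from the predictable variation to the realized one requires a lower tail bound for non-negative summands, as in \citet{maurer}. We use the bounds of Freedman, Delyon and Maurer, and prove the versions we need in Lemma \ref{lem tail}.

\subsection{Empirical Bernstein Inequalities Under Dependence}
\label{sec 1.2}
For independent data, an EB inequality was given by \citet{mp}, and one with the oracle leading constant by \citet{wsr}. \citet{mirzaei} treated $\beta$-mixing sequences. The inequalities of \citet{yuan} use the coefficients of \citet{dp04,dp05} and attain the oracle constant with the long-run variance.

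Later work concerns other models. \citet{alquier} estimate contraction coefficients of chains with infinite memory, \citet{banerjee} consider regenerative processes, and \citet{jirak} proves self-normalized moderate deviations under physical dependence. We know of no proof of Yuan's mixing inequalities other than the original one.

\subsection{Our Contributions}
\label{sec 1.3}
\begin{itemize}
\item[C1] (\textbf{No variance analysis of the martingale}) The square root of the predictable quadratic variation satisfies the triangle inequality. We use this to separate the block sums from the boundary terms of the martingale at the outset (Theorems \ref{th 2} and \ref{th 3}). Cross terms between the two never arise, and only second moments of the boundary terms are needed.
\item[C2] (\textbf{No coupling, and one proof of sharpness}) Theorem \ref{th 6} follows by applying the definition of $\tau$ to one test function, the truncated distance to the set on which the inequality for independent data holds. A single lemma gives sharpness in all three settings.
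\item[C3] (\textbf{Weaker assumptions}) Two assumptions of the original Theorem \ref{th 5} served only to bound fourth moments of the boundary terms. By C1 they can be dropped, and the loss in coverage is at least halved.
\end{itemize}

\section{Self-Normalized Inequalities From Block Sums}
\label{sec 2}
To treat one- and two-sided bounds together, let $\chi(s)$ be any one of $s$, $-s$ and $|s|$. Put $\nu=1$ in the first two cases and $\nu=2$ in the third. For $u\in\R^m$ with average $\bar u$, let $V(u)=\sum_{j=1}^m(u_j-\bar u)^2$. The radii are written with the functions
\[
g(b,t,t')=b\sqrt{tt'}+\frac{bt}{3},\qquad
r_t(A,B)=\frac{m}{m-2t}\Big(A+\Big(1+\sqrt{\frac{2t}{m}}\Big)B\Big)\quad(2t<m).
\]
The parameters $t,t_1,\dots,t_4,x$ are positive and deterministic, and $\alpha\in(0,1)$.

\subsection{Sequences Close to a Martingale Difference Sequence (MDS)}
Fix a filtration $(\A_j)_{0\le j\le m}$. For an adapted square-integrable sequence $X=(X_1,\dots,X_m)$, which need not be an MDS, denote
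\[
[X]=\sum_{j=1}^mX_j^2,\qquad \pv X=\sum_{j=1}^m\E(X_j^2|\A_{j-1}).
\]

\begin{theorem}
\label{th 1}
Let $D$ be an MDS with sum $S$, such that $|D_j|\le b$ and $\pv D$ is almost surely constant.
\begin{enumerate}[(i)]
\item With probability at least $1-\nu e^{-t_1}-e^{-t_2}$,
\begin{equation}
\label{eq th 1}
\chi(S)\le\sqrt{2t_1[D]+b^2t_1t_2}+g(b,t_1,t_2).
\end{equation}
For $\nu=2$ and $m\ge2$, this lower bound equals $1-\alpha$ when
\begin{equation}
\label{eq t}
t_1=\log\frac{2\sqrt m}{(\sqrt m-1)\alpha},\qquad t_2=\log\frac{\sqrt m}{\alpha}.
\end{equation}
\item If the assumptions hold for all $m\ge 2$ with the same $b$, and $\liminf_m\E S^2/m>0$, then under \eqref{eq t} the right side of \eqref{eq th 1}, divided by $\sqrt{2\log(2/\alpha)\E S^2}$, tends to $1$ in probability.
\end{enumerate}
\end{theorem}

The next two theorems are our tools for dependent data. In both, $T$ is an adapted sequence and $D$ is an MDS \emph{with the same sum},
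\[
S=\sum_{j=1}^mT_j=\sum_{j=1}^mD_j.
\]
They ask that $\pv T$ be nearly constant and that $D-T$ be small. No hypothesis mentions $\pv D$.

\begin{theorem}
\label{th 2}
Suppose that, almost surely, $|T_j|\le b$, $|D_j|\le b$, $v-\Gamma\le\pv T\le v$ and $\pv{D-T}\le\delta^2$, for constants $b,v,\Gamma,\delta\ge0$. Then, with probability at least $1-\nu e^{-t_1}-e^{-t_2}$,
\[
\chi(S)\le\sqrt{2t_1([T]+\Gamma)+b^2t_1t_2}+g(b,t_1,t_2)+\sqrt{2t_1}\,\delta.
\]
\end{theorem}

\begin{theorem}
\label{th 3}
Suppose that $T_j\in L^4$ and $D_j\in L^2$, and let $v_0=\E\pv T$. Then
\[
\chi(S)\le\sqrt{2t([T]+2x)}+\sqrt{2tx}
\]
with probability at least
\[
1-\nu e^{-t}-\frac{2\,\E|\pv T-v_0|+\E\pv{D-T}}{x}-\frac4{x^2}\sum_{j=1}^m\E T_j^4.
\]
\end{theorem}

When the $T_j$ are centred at an unknown constant, $V(T)$ is observable but $[T]$ is not. The following deterministic fact converts one into the other. Combined with Theorem \ref{th 1}, it gives the radius in Corollary 1 of \citet{yuan}.

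\begin{proposition}
\label{prop 1}
Let $T\in\R^m$ have sum $S$, and let $Q,B\ge0$ and $2t<m$. If $\chi(S)\le\sqrt{2t[T]+Q}+B$, then $\chi(S)\le r_t\big(\sqrt{2tV(T)+Q},B\big)$.
\end{proposition}

\subsection{$\tilde\phi$- and $\tau$-Mixing}
\subsubsection{Dependence Conditions}
Let $(Z_i)_{i\in\mathbb Z}$ be a real-valued process, not necessarily stationary, and let $\F_p=\sigma(Z_i:i\le p)$. Whenever $\tau$ is used, the $Z_i$ are assumed integrable.

\begin{definition}
For a $\sigma$-algebra $\mathcal M$ and a random vector $X$ in $\R^s$, let
\begin{align*}
\tilde\phi(\mathcal M,X)&=\sup_{z\in\R^s}\big\|\P(X\le z|\mathcal M)-\P(X\le z)\big\|_\infty,\\
\tau(\mathcal M,X)&=\E\sup_f\Big|\int f\,d\P_{X|\mathcal M}-\int f\,d\P_X\Big|.
\end{align*}
Here $X\le z$ is meant coordinatewise, and $f$ ranges over the $1$-Lipschitz functions for the $\ell^1$-norm. Define
\[
\tilde\phi_k(r)=\sup\tilde\phi\big(\F_p,(Z_{i_1},\dots,Z_{i_s})\big),\qquad
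\tau_k(r)=\sup\frac1s\,\tau\big(\F_p,(Z_{i_1},\dots,Z_{i_s})\big),
\]
with suprema over all integers $p$, $1\le s\le k$ and $p+r\le i_1<\dots<i_s$. We allow $k=\infty$.
\end{definition}

These coefficients are non-decreasing in $k$ and non-increasing in $r$.

\subsubsection{Inequalities}
Let $h$ be measurable with $\E h(Z_i)=\mu$ for $1\le i\le n$. Let $n=ml$ and $B_j=\{(j-1)l+1,\dots,jl\}$ for $1\le j\le m$, and denote
\[
Y_i=h(Z_i)-\mu,\qquad T_j=\sum_{i\in B_j}Y_i,\qquad S=\sum_{i=1}^nY_i,\qquad\sigma_n^2=\frac{\E S^2}{n}.
\]
Thus $S/n$ is the error of the sample mean. The block sample variance is $\hat V_n=V(T)/n$, which does not involve $\mu$. The function $h$, the block lengths and $x$ may depend on $n$. We call a radius $L_n$ \emph{sharp} if, whenever $\liminf_n\sigma_n^2>0$,
\[
\frac{\sqrt n\,L_n}{\sigma_n\sqrt{2\log(2/\alpha)}}\xrightarrow{\ \P\ }1.
\]

\paragraph{$\tilde\phi$-mixing.} Suppose that $h$ takes values in an interval of length $R$ and has total variation $K<\infty$. Denote
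\[
\Phi=\sum_{r=1}^n\tilde\phi_1(r),\qquad\Psi=\sum_{r=1}^nr\,\tilde\phi_2(r),\qquad b=lR+2K\Phi.
\]

\begin{theorem}
\label{th 4}
Let $\Gamma\ge8m(K^2+2RK)\Psi$ be deterministic, let $2t_1<m$, and define
\[
nL_n=r_{t_1}\Big(\sqrt{2t_1(n\hat V_n+\Gamma)+b^2t_1t_2},\ g(b,t_1,t_2)+2\sqrt{2t_1m}\,K\Phi\Big).
\]
\begin{enumerate}[(i)]
\item $\P(\chi(S/n)\le L_n)\ge1-\nu e^{-t_1}-e^{-t_2}$.
\item Suppose that $l\to\infty$, $l^2\log n/n\to0$, $R$ and $K$ are bounded, $\sum_rr\tilde\phi_2(r)<\infty$ and $\Gamma=O(m)$. Then $L_n$ is sharp under \eqref{eq t}.
\end{enumerate}
\end{theorem}

Theorem 4 of \citet{yuan} is the case
\begin{equation}
\label{eq old Gamma}
\Gamma=2m\big((4K^2+10RK)\Psi+2K^2\Phi^2\big),
\end{equation}
which is admissible and is $O(m)$ under the other assumptions of (ii).

\paragraph{$\tau$-mixing.} Suppose that $h$ is $\Lambda$-Lipschitz and that $\kappa=\max_{i\le n}\|Y_i\|_q<\infty$ for a fixed $q\ge4$. Denote
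\[
\beta=\frac{q-2}{q-1},\qquad c=\kappa^{q/(q-1)}\Lambda^\beta,\qquad\Psi^\tau=\sum_{r=1}^nr\,\tau_2(r)^\beta,\qquad
\eta(x)=\frac{56\,mc\Psi^\tau}{x}+\frac{4nl^3\kappa^4}{x^2}.
\]

\begin{theorem}
\label{th 5}
Let $2t<m$ and define $nL_n=r_t\Big(\sqrt{2t(n\hat V_n+2x)},\sqrt{2tx}\Big)$.
\begin{enumerate}[(i)]
\item $\P(\chi(S/n)\le L_n)\ge1-\nu e^{-t}-\eta(x)$.
\item Suppose that $l\to\infty$, $l^3/n\to0$, $x/n\to0$, $lx/n\to\infty$ and $x^2/(nl^3)\to\infty$, that $\Lambda$ and $\kappa$ are bounded, and that $\sum_rr\tau_2(r)^\beta<\infty$. Then $\eta(x)\to0$, and $L_n$ is sharp for $t=\log(2/\alpha)$.
\end{enumerate}
\end{theorem}

Theorem 5 of \citet{yuan} has the same radius. It requires $q>4$ and, with $\gamma=(q-4)/(4(q-1))$, has in place of $\eta(x)$ the quantity
\begin{equation}
\label{eq old eta}
\frac{112\,mc\Psi^\tau}{x}+\frac{32}{x^2}\Big(nl^3\kappa^4+16\,m\kappa^{4-4\gamma}\Lambda^{4\gamma}\Big(\sum_{r=1}^n\tau_1(r)^\gamma\Big)^4\Big)\ \ge\ 2\eta(x).
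\end{equation}
Its part (ii) also assumes $\sum_r\tau_1(r)^\gamma<\infty$, so that this quantity is $O(m/x+nl^3/x^2)$ and tends to zero. Hence Theorem \ref{th 5} contains the original statement. For $q=5$ and coefficients of order $r^{-a}$, it needs $a>8/3$ instead of $a>16$.

\paragraph{Bounded Lipschitz functions.} Suppose that $h$ is $\Lambda$-Lipschitz and takes values in an interval of length $R$. Fix an integer $1\le d\le l/2$. Let $U_j$ and $W_j$ be the sums of the $Y_i$ over the first $l-d$ and the last $d$ indices of $B_j$. With $b_U=(l-d)R$ and $b_W=dR$, denote
\[
Q_U(u,y)=r_{t_1}\Big(\sqrt{2t_1V(u)+b_U^2t_1t_2}+\sqrt{2t_1}\,y,\ g(b_U,t_1,t_2)\Big),\qquad u\in\R^m,\ y\ge0,
\]
and define $Q_W$ by replacing $(b_U,t_1,t_2)$ with $(b_W,t_3,t_4)$.

\begin{theorem}
\label{th 6}
Let $2t_1<m$ and $2t_3<m$, and define $nL_n=Q_U(U,x)+Q_W(W,x)+x$.
\begin{enumerate}[(i)]
\item $\P(\chi(S/n)\le L_n)\ge1-\nu e^{-t_1}-e^{-t_2}-\nu e^{-t_3}-e^{-t_4}-\Lambda n\tau_\infty(d)/x$.
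\item Suppose that $d\log n/l\to0$, $l^2\log n/n\to0$, $x^2\log n/n\to0$ and $n\tau_\infty(d)/x\to0$, that $R$ and $\Lambda$ are bounded, and that $\sum_r\tau_1(r)<\infty$. Take $\nu=2$, $t_1=\log(2/\alpha)$ and $t_2=t_3=t_4=\log n$. Then the lower bound in (i) tends to $1-\alpha$, and $L_n$ is sharp.
\end{enumerate}
\end{theorem}

\subsection{Comparison With the Original Proof}
Lemma numbers marked with Y refer to \citet{yuan}.

\paragraph{Steps that disappear.} The martingale increments have the form $D_j=T_j+\varepsilon_j-\varepsilon_{j-1}$. The original proof shows that $\pv D$ is nearly constant. This means expanding $D_j^2$ into four terms, among them the product of a block with the entire predicted future (Lemmas Y.A.8 and Y.A.9). It then compares $[D]$ with $\pv D$, which in the unbounded case requires an $L^4$-estimate of $\varepsilon_j$. Only at the end does a triangle inequality lead from $[D]$ to $[T]$. Applying the triangle inequality first, and to the predictable variation, makes both the expansion and the $L^4$-estimate unnecessary.

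Three further devices are not needed. The auxiliary triangular array of Lemma Y.A.7 is avoided by taking $\A_0$ trivial. The signed measures and null-set arguments of Lemma Y.A.6 give way to the layer-cake formula. The coupling theorem of \citet{dp04}, applied recursively on an enlarged probability space, is replaced by Lemma \ref{lem swap}. In addition, the three proofs of consistency of the block variance become one.

\paragraph{Steps that are borrowed.} The martingale decomposition goes back to \citet{gordin}. The shape of the radii, the completion of the square in Theorem \ref{th 2}, the use of Delyon's bound with a slack $x$, and the counting, clipping and interpolation arguments in Lemma \ref{lem block} follow \citet{yuan}. Conditions on conditional second moments of block sums also appear in \citet{fan}. Lemma \ref{lem swap} is a Lindeberg-type replacement argument, dual to the Dedecker--Prieur coupling. A comparison of this kind for Laplace transforms is given by \citet{mpr}.

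\section{Conclusions}
Theorems \ref{th 4} and \ref{th 5} rest on two properties of the process: the conditional second moment of a block sum is nearly constant, and the predicted sum of the future is small. The two can be verified separately. Any other dependence condition that provides them yields a self-normalized inequality through Theorem \ref{th 2} or \ref{th 3}.

\begin{thebibliography}{99}
\bibitem[Alquier and Doukhan(2026)]{alquier} Alquier, P. and Doukhan, P. (2026). Empirical concentration for chains with infinite memory. arXiv:2610.32265.
\bibitem[Banerjee and Alquier(2026)]{banerjee} Banerjee, I. and Alquier, P. (2026). Self-normalized Bernstein inequalities for regenerative processes and applications to learning without independence. arXiv:2610.30119.
\bibitem[Bercu and Touati(2008)]{bercu} Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.} 18, 1848--1869.
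\bibitem[Dedecker and Prieur(2004)]{dp04} Dedecker, J. and Prieur, C. (2004). Coupling for $\tau$-dependent sequences and applications. \emph{J. Theoret. Probab.} 17, 861--885.
\bibitem[Dedecker and Prieur(2005)]{dp05} Dedecker, J. and Prieur, C. (2005). New dependence coefficients. Examples and applications to statistics. \emph{Probab. Theory Related Fields} 132, 203--236.
\bibitem[Delyon(2009)]{delyon} Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. \emph{Electron. J. Probab.} 14, 752--779.
\bibitem[Fan et~al.(2020)]{fan} Fan, X., Grama, I., Liu, Q. and Shao, Q.-M. (2020). Self-normalized Cram\'er type moderate deviations for stationary sequences and applications. arXiv:2003.12939.
\bibitem[Freedman(1975)]{freedman} Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3, 100--118.
\bibitem[Gordin(1969)]{gordin} Gordin, M. I. (1969). The central limit theorem for stationary processes. \emph{Soviet Math. Dokl.} 10, 1174--1176.
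\bibitem[Howard et~al.(2020)]{howard} Howard, S. R., Ramdas, A., McAuliffe, J. and Sekhon, J. (2020). Time-uniform Chernoff bounds via nonnegative supermartingales. \emph{Probab. Surv.} 17, 257--317.
\bibitem[Jirak(2026)]{jirak} Jirak, M. (2026). Optimal self-normalized Cram\'er-type moderate deviation principles, improved optimal transport and weak dependence. arXiv:2612.11846.
\bibitem[Maurer(2003)]{maurer} Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. \emph{J. Inequal. Pure Appl. Math.} 4, Article 15.
\bibitem[Maurer and Pontil(2009)]{mp} Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. \emph{Proceedings of COLT}.
\bibitem[Merlev\`ede et~al.(2011)]{mpr} Merlev\`ede, F., Peligrad, M. and Rio, E. (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. \emph{Probab. Theory Related Fields} 151, 435--474.
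\bibitem[Mirzaei et~al.(2025)]{mirzaei} Mirzaei, E., Maurer, A., Kostic, V. R. and Pontil, M. (2025). An empirical Bernstein inequality for dependent data in Hilbert spaces and applications. \emph{Proceedings of AISTATS}, PMLR 258, 5158--5166.
\bibitem[Waudby-Smith and Ramdas(2024)]{wsr} Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. \emph{J. R. Stat. Soc. Ser. B} 86, 1--27.
\bibitem[Yuan(2025)]{yuan} Yuan, Z. (2025). Self-normalized inequalities for time series with sample variance only and their application to forecasting. arXiv:2512.01817.
\end{thebibliography}

\appendix
\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}
\renewcommand\thelemma{A.\arabic{lemma}}

\section{Technical Lemmas and Proof of Main Results}
\subsection{Technical Lemmas}
For an adapted sequence $X$, denote $N(X)=\sqrt{([X]+2\pv X)/3}$. By Minkowski's inequality, in its conditional and Euclidean forms, both $\sqrt{\pv{\cdot}}$ and $N$ satisfy the triangle inequality almost surely. By orthogonality of martingale differences,
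\begin{equation}
\label{eq orth}
\E\big([X]-\pv X\big)^2\le\sum_{j=1}^m\E X_j^4.
\end{equation}

\begin{lemma}
\label{lem tail}
Let $D$ be a square-integrable MDS with sum $S$, let $T$ be adapted, and let $b,w>0$.
\begin{enumerate}[(i)]
\item If $|D_j|\le b$ and $\pv D\le w^2$, then $\P(\chi(S)>w\sqrt{2t}+bt/3)\le\nu e^{-t}$.
\item $\P(\chi(S)>w\sqrt{2t},\ N(D)\le w)\le\nu e^{-t}$.
\item If $|T_j|\le b$ and $\pv T\le w^2$, then $\P(\pv T-[T]>bw\sqrt{2t})\le e^{-t}$.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lem block}
Let $T$ be the sequence of block sums, let $\A_0$ be trivial and let $\A_j=\F_{jl}$ for $j\ge1$. Put $v_0=\E\pv T$ and $D_j=\E(S|\A_j)-\E(S|\A_{j-1})$, so that $D$ is an MDS with sum $S$. Let $1\le i<k\le n$.
\begin{enumerate}[(i)]
\item In the setting of Theorem \ref{th 4}, almost surely,
\[
|D_j-T_j|\le2K\Phi,\qquad|\pv T-v_0|\le4m(K^2+2RK)\Psi,\qquad|\E Y_iY_k|\le RK\tilde\phi_1(k-i).
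\]
\item In the setting of Theorem \ref{th 5},
\[
\E\pv{D-T}\le8mc\Psi^\tau,\qquad\E|\pv T-v_0|\le24mc\Psi^\tau,\qquad|\E Y_iY_k|\le c\,\tau_1(k-i)^\beta.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lem swap}
Let $X$ be integrable and adapted to $(\A_j)$, and let $X^*$ have independent coordinates with the same marginal laws. For a non-empty closed set $C\subset\R^m$, with distances in the $\ell^1$-norm,
\[
\E\min\Big\{1,\frac{\mathrm{dist}(X,C)}{x}\Big\}\le\P(X^*\notin C)+\frac1x\sum_{j=1}^m\tau(\A_{j-1},X_j).
\]
\end{lemma}

\begin{lemma}
\label{lem var}
Suppose that $|\E Y_iY_k|\le\zeta(|k-i|)$ for a summable sequence $(\zeta(r))_{r\ge0}$ that does not depend on $n$. Then, uniformly in $I\subset\{1,\dots,n\}$,
\begin{equation}
\label{eq linear}
\E\Big(\sum_{i\in I}Y_i\Big)^2=O(|I|).
\end{equation}
Let $X_j$ be the sum of the $Y_i$ over the first $l-d$ indices of $B_j$, where $d\ge0$. Suppose also that $l,m\to\infty$, that $d/l\to0$ and that, for some filtration to which $X$ is adapted,
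\[
\E\big|\pv X-\E\pv X\big|=o(n),\qquad\sum_{j=1}^m\E X_j^4=o(n^2).
\]
Then $\E|V(X)/n-\sigma_n^2|\to0$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem tail}} Suppose that $\xi_j$ is $\A_j$-measurable, $a_j$ is $\A_{j-1}$-measurable and $\E(e^{\xi_j}|\A_{j-1})\le1+a_j$. Since $1+a_j\le e^{a_j}$, successive conditioning gives $\E\exp\sum_j(\xi_j-a_j)\le1$. Hence
\begin{equation}
\label{eq markov}
\sum_{j=1}^m(\xi_j-a_j)\le t\quad\text{with probability at least }1-e^{-t}.
\end{equation}
In (i) and (ii), it suffices to take $\chi(s)=s$, by a change of sign and a union bound.

(i) Define $\lambda$ by $1/\lambda=b/3+w/\sqrt{2t}$ and take $\xi_j=\lambda D_j$. Since $k!\ge2\cdot3^{k-2}$ for $k\ge2$, we have $e^y\le1+y+y^2/(2(1-\lambda b/3))$ for $|y|\le\lambda b$. Thus \eqref{eq markov} gives
\[
S\le\frac t\lambda+\frac{\lambda w^2}{2(1-\lambda b/3)}=w\sqrt{2t}+\frac{bt}3.
\]

(ii) For all real $y$, we have $e^{y-y^2/6}\le1+y+y^2/3$. Indeed, $\log(1+y+y^2/3)-y+y^2/6$ vanishes at $0$, and its derivative $y^3/(9+9y+3y^2)$ has the sign of $y$. Take $\xi_j=\lambda D_j-\lambda^2D_j^2/6$ with $\lambda=\sqrt{2t}/w$. Then \eqref{eq markov} gives $S\le t/\lambda+\lambda N(D)^2/2$, which is at most $w\sqrt{2t}$ when $N(D)\le w$.

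(iii) Take $\xi_j=-\lambda T_j^2$ with $\lambda=\sqrt{2t}/(bw)$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$ and $T_j^4\le b^2T_j^2$, \eqref{eq markov} gives $\pv T-[T]\le t/\lambda+\lambda b^2w^2/2=bw\sqrt{2t}$.\done

\noindent\textbf{Proof of Lemma \ref{lem block}} Denote $\Delta_p\xi=\E(\xi|\F_p)-\E\xi$.

\medskip\noindent\textbf{Step 1} (Reduction to pairs) Put $\varepsilon_0=0$ and $\varepsilon_j=\sum_{k=jl+1}^n\Delta_{jl}Y_k$ for $j\ge1$. Then $\E(S|\A_j)=T_1+\dots+T_j+\varepsilon_j$, so that $D_j-T_j=\varepsilon_j-\varepsilon_{j-1}$.

Let $s\in\{1,\infty\}$. We shall find a function $\theta$ such that
\begin{equation}
\label{eq pair}
\|\Delta_p(Y_iY_k)\|_s\le\theta(\max\{i-p,k-i\}),\qquad1\le p<i\le k\le n.
\end{equation}
For given $p$ and $r$, at most $2r$ pairs $i\le k$ have $\max\{i-p,k-i\}=r$, and each occurs at most twice in the square of a block sum. Since $\pv T-v_0=\sum_{j=2}^m\Delta_{(j-1)l}(T_j^2)$, \eqref{eq pair} implies
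\begin{equation}
\label{eq band}
\|\pv T-v_0\|_s\le4m\sum_{r=1}^nr\,\theta(r).
\end{equation}
When $k-i$ is the larger gap, \eqref{eq pair} will follow by conditioning on $\F_i$, which gives
\begin{equation}
\label{eq gap}
|\E Y_iY_k|\le\|Y_i\,\Delta_iY_k\|_s,\qquad\|\Delta_p(Y_iY_k)\|_s\le2\|Y_i\,\Delta_iY_k\|_s.
\end{equation}

\noindent\textbf{Step 2} (Proof of (i)) For bounded $\xi$, the bound $\|\Delta_p\xi\|_\infty\le a$ means that $|\mathrm{Cov}(1_A,\xi)|\le a\P(A)$ for all $A\in\F_p$. Such bounds therefore pass to bounded pointwise limits and can be integrated over a parameter. Call $H\subset\R$ a lower set if $1_H$ is non-increasing. Its indicator is then a pointwise limit of indicators of closed lower half-lines. Hence, for lower sets $H,H'$ and $p<i\le k$,
\[
\|\Delta_p1_H(Z_k)\|_\infty\le\tilde\phi_1(k-p),\qquad\big\|\Delta_p\big(1_H(Z_i)1_{H'}(Z_k)\big)\big\|_\infty\le\tilde\phi_2(i-p).
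\]
By Jordan's decomposition, $h-h(+\infty)=f_1-f_2$, where $f_1,f_2\ge0$ are non-increasing and $\sup f_1+\sup f_2=K$. Writing each as the integral of the indicators of its level sets gives
\[
Y_i=y_0+\int_0^K\omega(u)\,1_{H_u}(Z_i)\,du,
\]
with a constant $|y_0|\le R$, signs $\omega(u)=\pm1$ and lower sets $H_u$. Consequently,
\[
\|\Delta_pY_k\|_\infty\le K\tilde\phi_1(k-p),\qquad\|\Delta_p(Y_iY_k)\|_\infty\le(K^2+2RK)\tilde\phi_2(i-p).
\]
The first bound gives $|\varepsilon_j|\le K\Phi$, and also $\|Y_i\Delta_iY_k\|_\infty\le RK\tilde\phi_1(k-i)$ for $i<k$. With \eqref{eq gap} and the second bound, we obtain \eqref{eq pair} for $s=\infty$ and $\theta=(K^2+2RK)\tilde\phi_2$. Now (i) follows from Step 1.

\medskip\noindent\textbf{Step 3} (Proof of (ii)) We may assume $\kappa\Lambda>0$, since otherwise all $Y_i$ vanish. Bounds involving an infinite coefficient are trivial. For $p<k$, we have $\|\Delta_pY_k\|_1\le\Lambda\tau_1(k-p)$ and $\|\Delta_pY_k\|_q\le\kappa$. If $\|\xi\|_q\le\kappa$, H\"older's inequality gives
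\begin{equation}
\label{eq holder}
\|\xi\,\Delta_pY_k\|_1\le\|\xi\|_q\,\|\Delta_pY_k\|_1^\beta\,\|\Delta_pY_k\|_q^{1-\beta}\le c\,\tau_1(k-p)^\beta.
\end{equation}
Expand $\varepsilon_j^2$ and apply \eqref{eq holder} to each product, with $k$ the larger index. This gives $\E\varepsilon_j^2\le2c\Psi^\tau$, and so $\E\pv{D-T}\le8mc\Psi^\tau$.

Next, let $p<i\le k$, and let $f_a$ be the function $f=h-\mu$ clipped to $[-a,a]$. Since $|f-f_a|\le a^{2-q}|f|^{q-1}$, H\"older's inequality gives $\|Y_iY_k-f_a(Z_i)f_a(Z_k)\|_1\le2a^{2-q}\kappa^q$. The function $(z,z')\mapsto f_a(z)f_a(z')$ is $a\Lambda$-Lipschitz, and $f_a^2$ is $2a\Lambda$-Lipschitz. Hence, both for $i<k$ and for $i=k$,
\[
\|\Delta_p(Y_iY_k)\|_1\le\inf_{a>0}\big\{2a\Lambda\tau_2(i-p)+4a^{2-q}\kappa^q\big\}\le6c\,\tau_2(i-p)^\beta.
\]
Here we take $a^{q-1}=\kappa^q/(\Lambda\tau_2(i-p))$, or let $a\to\infty$ if $\tau_2(i-p)=0$. By \eqref{eq holder}, also $\|Y_i\Delta_iY_k\|_1\le c\,\tau_1(k-i)^\beta$ for $i<k$. With \eqref{eq gap}, we obtain \eqref{eq pair} for $s=1$ and $\theta=6c\,\tau_2^\beta$. Now (ii) follows from Step 1.\done

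\noindent\textbf{Proof of Lemma \ref{lem swap}} Let $G(u)=\min\{1,\mathrm{dist}(u,C)/x\}$ and
\[
G_j(u_1,\dots,u_j)=\E G(u_1,\dots,u_j,X_{j+1}^*,\dots,X_m^*),\qquad0\le j\le m.
\]
The random function $f=G_j(X_1,\dots,X_{j-1},\cdot)$ is $\A_{j-1}$-measurable and $(1/x)$-Lipschitz. Since the supremum defining $\tau$ is inside the expectation,
\begin{align*}
\E G_j(X_1,\dots,X_j)-\E G_{j-1}(X_1,\dots,X_{j-1})
&=\E\Big(\int f\,d\P_{X_j|\A_{j-1}}-\int f\,d\P_{X_j}\Big)\\
&\le\tau(\A_{j-1},X_j)/x.
\end{align*}
Sum over $j$, and use $G_m=G$ and $G_0=\E G(X^*)\le\P(X^*\notin C)$.\done

\noindent\textbf{Proof of Lemma \ref{lem var}} Expanding the square gives \eqref{eq linear}. Next, compare the expansions of $\E S^2$ and $\E\pv X=\sum_j\E X_j^2$. A term $\E Y_iY_{i+r}$ of the first is missing from the second only if $i$ is among the last $r+d$ indices of its block. By dominated convergence,
\[
\Big|\sigma_n^2-\frac{\E\pv X}{n}\Big|\le2\sum_{r\ge0}\min\Big\{1,\frac{r+d}{l}\Big\}\zeta(r)\to0.
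\]
By assumption and \eqref{eq orth}, $\pv X-\E\pv X$ and $[X]-\pv X$ are $o(n)$ in $L^1$. Finally, $[X]-V(X)=(\sum_jX_j)^2/m$ has mean $O(n/m)=o(n)$ by \eqref{eq linear}.\done

\subsection{Proof of Results in Section \ref{sec 2}}
\noindent\textbf{Proof of Theorems \ref{th 1} and \ref{th 2}} We begin with Theorem \ref{th 2}. If $bv=0$, then $S=0$ and there is nothing to prove. Otherwise, the triangle inequality gives
\[
\sqrt{\pv D}\le\sqrt{\pv T}+\sqrt{\pv{D-T}}\le\sqrt v+\delta.
\]
Apply Lemma \ref{lem tail}(i) to $D$ and Lemma \ref{lem tail}(iii) to $T$. With probability at least $1-\nu e^{-t_1}-e^{-t_2}$,
\[
\chi(S)\le\sqrt{2t_1}\,(\sqrt v+\delta)+\frac{bt_1}3\qquad\text{and}\qquad v-\Gamma\le[T]+b\sqrt{2vt_2}.
\]
Completing the square in the second inequality gives $\sqrt v\le b\sqrt{t_2/2}+\sqrt{[T]+\Gamma+b^2t_2/2}$. Substitution into the first proves Theorem \ref{th 2}.

Theorem \ref{th 1}(i) is the case $T=D$ and $\Gamma=\delta=0$. For (ii), we have $\pv D=\E S^2$, so \eqref{eq orth} gives $[D]=\E S^2+O_\P(\sqrt m)$. The claim follows from $t_1\to\log(2/\alpha)$ and $t_2=o(m)$.\done

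\noindent\textbf{Proof of Theorem \ref{th 3}} Consider the event
\[
\mathbf G=\big\{|\pv T-v_0|\le x/2,\ \ |[T]-\pv T|\le x/2,\ \ N(D-T)^2\le x\big\}.
\]
Since $\E N(D-T)^2=\E\pv{D-T}$, Markov's inequality and \eqref{eq orth} give
\[
\P(\mathbf G^c)\le\frac{2\,\E|\pv T-v_0|+\E\pv{D-T}}{x}+\frac4{x^2}\sum_{j=1}^m\E T_j^4.
\]
Put $w=\sqrt{v_0+x}+\sqrt x$. On $\mathbf G$,
\[
N(D)\le N(T)+N(D-T)\le w\le\sqrt{[T]+2x}+\sqrt x,
\]
and Lemma \ref{lem tail}(ii) completes the proof.\done

\noindent\textbf{Proof of Proposition \ref{prop 1}} Put $\rho=\sqrt{2t/m}$, $A=\sqrt{2tV(T)+Q}$ and $F(s)=s-\sqrt{A^2+\rho^2s^2}$. Since $[T]=V(T)+S^2/m$, the hypothesis reads $F(\chi(S))\le B$. The function $F$ vanishes at $A/\sqrt{1-\rho^2}$ and has slope at least $1-\rho$. Hence
\[
\chi(S)\le\frac A{\sqrt{1-\rho^2}}+\frac B{1-\rho}\le\frac{A+(1+\rho)B}{1-\rho^2}=r_t(A,B).
\]
\done

\noindent\textbf{Proof of Theorems \ref{th 4}(i) and \ref{th 5}(i)} Take $D$ and $v_0$ from Lemma \ref{lem block}. In the setting of Theorem \ref{th 4}, we have $|T_j|\le lR$. By Lemma \ref{lem block}(i), Theorem \ref{th 2} therefore applies with $b=lR+2K\Phi$, $v=v_0+\Gamma/2$ and $\delta=2\sqrt m\,K\Phi$.

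In the setting of Theorem \ref{th 5}, we have $\|T_j\|_4\le l\kappa$, so $\sum_j\E T_j^4\le nl^3\kappa^4$. By Lemma \ref{lem block}(ii), the event in Theorem \ref{th 3} has probability at least $1-\nu e^{-t}-\eta(x)$.

In both cases, Proposition \ref{prop 1} turns the resulting bound into $\chi(S)\le nL_n$.\done

\noindent\textbf{Proof of Theorem \ref{th 6}(i)}

\noindent\textbf{Step 1} (Distance to the good sets) Let $\A_0$ be trivial and $\A_j=\F_{jl-d}$ for $j\ge1$. For $j\ge2$, the sum $U_j$ is a $\Lambda$-Lipschitz function of $l-d$ observations, all more than $d$ steps after time $(j-1)l-d$. Hence
\begin{equation}
\label{eq tau U}
\sum_{j=1}^m\tau(\A_{j-1},U_j)\le\Lambda m(l-d)\,\tau_\infty(d).
\end{equation}
The set $C_U=\{u\in\R^m:\chi(\sum_ju_j)\le Q_U(u,0)\}$ is closed and contains $0$. Independent copies $U_j^*$ of the $U_j$ are centred and bounded by $b_U$, so Theorem \ref{th 1} and Proposition \ref{prop 1} give $\P(U^*\notin C_U)\le\nu e^{-t_1}+e^{-t_2}$. By Lemma \ref{lem swap}, the distance $y_U=\mathrm{dist}(U,C_U)$ satisfies
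\[
\E\min\{1,y_U/x\}\le\nu e^{-t_1}+e^{-t_2}+\Lambda m(l-d)\,\tau_\infty(d)/x.
\]
Define $C_W$ and $y_W$ likewise. The small blocks are separated by $l-d\ge d$ indices, so the same argument with $\A_j=\F_{jl}$ gives
\[
\E\min\{1,y_W/x\}\le\nu e^{-t_3}+e^{-t_4}+\Lambda md\,\tau_\infty(d)/x.
\]
If $y_U+y_W>x$, the two minima add up to at least $1$. Thus $y_U+y_W\le x$ holds with at least the probability claimed in (i).

\medskip\noindent\textbf{Step 2} (Conclusion) Let $u$ be a point of $C_U$ nearest to $U$. Since $\sqrt V$ is a seminorm dominated by the $\ell^1$-norm, $\sqrt{V(u)}\le\sqrt{V(U)}+y_U$. Therefore
\[
\chi\Big(\sum_jU_j\Big)\le\chi\Big(\sum_ju_j\Big)+y_U\le Q_U(u,0)+y_U\le Q_U(U,y_U)+y_U.
\]
Add the corresponding bound for $W$ and use the subadditivity of $\chi$. On $\{y_U+y_W\le x\}$, this gives $\chi(S)\le Q_U(U,x)+Q_W(W,x)+x=nL_n$.\done

\noindent\textbf{Proof of part (ii) of Theorems \ref{th 4}, \ref{th 5} and \ref{th 6}} Take $X=T$ and $d=0$ for the first two theorems, and $X=U$ for the third. In all cases, $l,m\to\infty$ and $d/l\to0$.

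\medskip\noindent\textbf{Step 1} (Consistency) We check the assumptions of Lemma \ref{lem var}. The variances $\E Y_i^2$ are uniformly bounded. The covariances have a summable bound by Lemma \ref{lem block} in Theorems \ref{th 4} and \ref{th 5}, and by $|\E Y_iY_k|\le R\|\Delta_iY_k\|_1\le R\Lambda\tau_1(k-i)$ in Theorem \ref{th 6}. So \eqref{eq linear} holds, and $\sigma_n^2$ is bounded.

In Theorem \ref{th 5}, $\sum_j\E X_j^4=O(nl^3)=o(n^2)$. In Theorems \ref{th 4} and \ref{th 6},
\[
\sum_j\E X_j^4\le(lR)^2\sum_j\E X_j^2=O(nl^2)=o(n^2).
\]
In Theorems \ref{th 4} and \ref{th 5}, Lemma \ref{lem block} gives $\E|\pv X-\E\pv X|=O(m)=o(n)$. In Theorem \ref{th 6}, the function $z\mapsto\min\{z^2,b_U^2\}$ is $2b_U$-Lipschitz, so \eqref{eq tau U} gives
\[
\E\big|\pv U-\E\pv U\big|\le2b_U\Lambda n\tau_\infty(d)=o(lx)=o(n).
\]
Hence $V(X)/n-\sigma_n^2\to0$ in probability in all three cases.

\medskip\noindent\textbf{Step 2} (Lower-order terms) Sharpness now follows from
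\begin{equation}
\label{eq lead}
\sqrt n\,L_n=\sqrt{2\log(2/\alpha)V(X)/n}+o_\P(1).
\end{equation}
To verify \eqref{eq lead}, note that every $r_t$ in the radii has $t/m\to0$, so that $r_t(A,B)=(1+o(1))(A+B)$.
\begin{enumerate}[(a)]
\item In Theorem \ref{th 4}, $t_1\to\log(2/\alpha)$. The quantities $\Gamma=O(m)$, $mK^2\Phi^2=O(m)$ and $b^2(1+t_2)=O(l^2\log n)$ are all $o(n)$.
\item In Theorem \ref{th 5}, $x=o(n)$. Moreover, $\eta(x)=O(n/(lx)+nl^3/x^2)\to0$.
\item In Theorem \ref{th 6}, the quantities $b_U^2\log n$, $b_W^2\log^2n$ and $x^2\log n$ are $o(n)$. By \eqref{eq linear}, $\E V(W)\le\sum_j\E W_j^2=O(nd/l)$, so $V(W)\log n=o_\P(n)$. Moreover, the lower bound in (i) equals $1-\alpha-4/n-\Lambda n\tau_\infty(d)/x$, which tends to $1-\alpha$.
\end{enumerate}
This proves \eqref{eq lead} and the statements on coverage.\done

\end{document}
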